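# Maximal monotone extensions that preserve the domain of the Coodey–Simons function

Claude

*Autonomous unpublished manuscript*

Coodey and Simons attached a convex function $\chi_S$ to each multifunction $S$ from a Banach space into its dual, and proved that the domains of $S$ and $\chi_S$ have the same interior when $S$ is *maximal monotone*. We ask what the domain of $\chi_S$ describes when $S$ is only *monotone*. We shall prove that, on any real Banach space, every monotone $S$ with nonempty domain has a maximal monotone extension $T$ such that $\operatorname{dom}\chi_T=\operatorname{dom}\chi_S$. It follows that $S$ extends monotonically to a given open set exactly when $\chi_S$ is finite there, and so exactly when $S$ extends to each point of the set separately. This fails for a closed half-plane. The proof rests on a dominated extension theorem, in which reflexivity is replaced by a condition on the dominating convex function: either superlinear growth and a uniform gap above the duality product, or an interiority condition.

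## Introduction

In what follows, $E$ is a nonzero real Banach space, not assumed to be reflexive. Let $S:E\to2^{E^*}$ have graph $G(S)$ and domain $D(S)\ne\emptyset$, and let $\sigma_m$ be the set of probability vectors in $\mathbb R^m$. Coodey and Simons [**5**, Definition 2] introduced the convex lower semicontinuous function

$$\chi_S(w):=\sup\left\{\frac{\sum_i a_i\langle w-y_i,y_i^*\rangle}{1+\|\sum_i a_iy_i\|}:\ m\geqslant1,\ (y_1,y_1^*),\dots,(y_m,y_m^*)\in G(S),\ a\in\sigma_m\right\},$$

and used it to identify $\operatorname{int}D(S)$ for maximal monotone $S$. If $T$ is a monotone extension of $S$, meaning that $T$ is monotone and $G(T)\supset G(S)$, then $\chi_T\geqslant\chi_S$ and

$$D(T)\subset\operatorname{dom}\chi_T\subset\operatorname{dom}\chi_S.$$

Thus $\operatorname{dom}\chi_S$ is an obstruction to extending $S$. Is it the only one? More precisely, can $S$ be made maximal monotone without losing any of $\operatorname{dom}\chi_S$? An arbitrary maximal extension will not do. If $G(S)=\{(0,0)\}$ and $G(T)=\{0\}\times E^*$, then $\operatorname{dom}\chi_S=E$ and $\operatorname{dom}\chi_T=\{0\}$.

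Our main result is Theorem 12. Every monotone $S$ with $D(S)\neq\emptyset$ has a maximal monotone extension $T$ such that

$$\operatorname{dom}\chi_T=\operatorname{dom}\chi_S,\qquad \operatorname{int}D(T)=\operatorname{int}(\operatorname{dom}\chi_S)\qquad\text{and}\qquad\overline{\operatorname{co}D(T)}=\overline{\operatorname{dom}\chi_S}.$$

In Corollary 13 we deduce that if $S$ can be extended to each point of an *open* set, then it can be extended to all of them at once. In particular, $S$ has an everywhere defined monotone extension if and only if $\chi_S$ is finite everywhere. Theorem 14 lists all the nonempty sets that occur as $\operatorname{int}D(T)$ for a maximal monotone extension $T$. Theorem 15 shows that, if $\operatorname{dom}\chi_S$ has an interior point of norm less than $1$, some maximal monotone extension preserves the *values* of $\chi_S\vee0$ on the unit ball.

The classical result of this kind is the lemma of Debrunner and Flor (see [**6**] and [**10**, Lemma 1.7]), which gives an everywhere defined extension when $S$ has bounded range. Later work has sought extensions with *small* domain: in a reflexive space there is a maximal one whose domain lies in $\overline{\operatorname{co}D(S)}$ (see [**2**] and [**4**, Theorem 2.3]). The explicit extension of Bauschke and Wang (see [**1**] and [**2**, Fact 2.9]) is obtained by averaging. Its domain lies in $\frac12\big(\overline{\operatorname{co}D(S)}+\operatorname{dom}\chi_S\big)$, so it goes at most half of the way that we wish to go.

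All of our extension results come from Theorem 8, which produces maximal monotone extensions whose Fitzpatrick functions stay below a given convex function. For reflexive $E$, Theorem 8 follows quickly from the theorem of Martínez-Legaz and Svaiter [**9**] that every minimal convex function above the duality product is the Fitzpatrick function of a maximal monotone operator. This is the closest earlier result that we know. In general spaces the reflexive theory is not available: Yang [**14**] has disproved Rockafellar's sum conjecture, and the closure of the domain of a maximal monotone operator need not be convex (see Boţ [**3**]). Theorem 8 holds in every Banach space, provided that the dominating function is "steep" or "solid" in the sense of Definition 4. The main new step is Lemma 6, which uses neither compactness nor a separation theorem.

The examples in the last section mark the limits of these results. They show that openness is needed in Corollary 13, that the estimate in Theorem 12 (apart from $\varepsilon$) and the radius in Theorem 15 are sharp, and that Theorem 8 needs some hypothesis on the dominating function. They also show that the analogue of Corollary 13 for ranges fails on $c_0$, and that in infinite dimensions no bound can be placed on $m$ in the definition of $\chi_S$.

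We need little machinery. A proper convex function that is bounded above on a nonempty open set is continuous and subdifferentiable on the interior of its domain, and so is any proper convex lower semicontinuous function on $E$ (see [**15**, Sections 2.2 and 2.4]). In Lemma 3 we use the minimax theorem for a separately continuous, separately affine function on a product of two compact convex sets (see [**5**, Theorem 1]). Finally, we use the following results from [**5**, Lemma 11(a) and Theorem 14]. Here $\operatorname{sur}A$ is the set of points $x$ *surrounded* by $A$, meaning that every open half-line issuing from $x$ meets $A$.

**Theorem 1.** *Let $S:E\to2^{E^*}$ be monotone, with $D(S)\neq\emptyset$.*

(a) $D(S)\subset\operatorname{dom}\chi_S$.

(b) *If $S$ is maximal monotone then $\operatorname{int}D(S)=\operatorname{int}(\operatorname{dom}\chi_S)=\operatorname{sur}(\operatorname{dom}\chi_S)$. If this set is nonempty, its closure contains $D(S)$.*

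## The Coodey–Simons function and the Fitzpatrick function

**Definition 2:** Let $Z:=E\times E^*$, normed by $\|(x,x^*)\|^2:=\|x\|^2+\|x^*\|^2$, and let $\pi:Z\to E$ be the projection. For $u=(x,x^*)$ and $v=(y,y^*)$, put

$$q(u):=\langle x,x^*\rangle\qquad\text{and}\qquad[u,v]:=\langle x,y^*\rangle+\langle y,x^*\rangle.$$

Then

$$q(u+v)=q(u)+[u,v]+q(v),\qquad[u,u]=2q(u),\qquad|[u,v]|\leqslant\|u\|\,\|v\|.$$

A point $v$ is *monotonically related* to $G\subset Z$ if $q(v-g)\geqslant0$ for all $g\in G$. The set $G$ is *monotone* if each of its points is monotonically related to it. If $D(S)\ne\emptyset$, the *Fitzpatrick function* of $S$ (see [**7**]) is the convex function

$$\varphi_S(v):=\sup_{g\in G(S)}\big([v,g]-q(g)\big)=q(v)-\inf_{g\in G(S)}q(v-g).$$

The second expression shows that $\varphi_S=q$ on $G(S)$ if $S$ is monotone, and that $\varphi_S\geqslant q$ on $Z$ if $S$ is maximal monotone.

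It is known that $\varphi_S$ can take the place of $\chi_S$ in describing $\operatorname{int}D(S)$ (see [**11**]). We shall want the connection in quantitative form. The argument is that of [**5**, Lemma 13(b)].

**Lemma 3.** *Let $S:E\to2^{E^*}$ with $D(S)\ne\emptyset$, $w\in E$ and $0\leqslant M<\infty$. Then $\chi_S(w)\leqslant M$ if and only if there exists $w^*\in E^*$ such that*

$$\|w^*\|\leqslant M\quad\text{and}\quad\varphi_S(w,w^*)\leqslant M.$$

*In particular, $\operatorname{dom}\chi_S=\pi(\operatorname{dom}\varphi_S)$.*

Proof: Let $(y_1,y_1^*),\dots,(y_m,y_m^*)\in G(S)$. If $w^*$ is as stated and $a\in\sigma_m$, then

$$\sum_ia_i\langle w-y_i,y_i^*\rangle\leqslant M-\Big\langle\sum_ia_iy_i,w^*\Big\rangle\leqslant M\Big(1+\Big\|\sum_ia_iy_i\Big\|\Big).$$

Hence $\chi_S(w)\leqslant M$. Conversely, if $\chi_S(w)\leqslant M$, the minimax theorem gives

$$\min_{\|w^*\|\leqslant M}\ \max_{a\in\sigma_m}\sum_ia_i\big(\langle w-y_i,y_i^*\rangle+\langle y_i,w^*\rangle\big)=\max_{a\in\sigma_m}\Big(\sum_ia_i\langle w-y_i,y_i^*\rangle-M\Big\|\sum_ia_iy_i\Big\|\Big)\leqslant M.$$

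So the weak\* compact sets

$$\{w^*:\ \|w^*\|\leqslant M,\ \langle w-y,y^*\rangle+\langle y,w^*\rangle\leqslant M\},\qquad(y,y^*)\in G(S),$$

have the finite intersection property. Any point common to all of them will serve as $w^*$. □

## Majorants and dominated extensions

**Definition 4:** A *majorant* is a proper convex function $H:Z\to\mathbb R\cup\{\infty\}$ such that $H\geqslant q$. We do not ask that $H$ be lower semicontinuous. Put

$$A_H:=\{g\in Z:\ [v,g]-q(g)\leqslant H(v)\ \text{ for all }v\in Z\}.$$

Thus $\varphi_S\leqslant H$ if and only if $G(S)\subset A_H$. We note also that

$$g\in A_H\quad\Longleftrightarrow\quad q(v-g)\geqslant-(H-q)(v)\ \text{ for all }v\in Z.\tag{4.1}$$

We call $H$ *steep* if

$$\inf_Z(H-q)>0\qquad\text{and}\qquad H(v)/\|v\|\to\infty\ \text{ as }\|v\|\to\infty.$$

We call $H$ *solid* if there are a nonempty bounded open set $U\subset E$ and $M\geqslant0$ such that

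$$\text{for each }x\in U,\text{ there exists }x^*\in E^*\text{ with }\|x^*\|\leqslant M\text{ and }H(x,x^*)\leqslant M.\tag{4.2}$$

Lemma 5 allows us to test maximality at the origin only.

**Lemma 5.** *Let $H$ be a majorant and $z\in Z$. Define $H_z(v):=H(v+z)-[v,z]-q(z)$. Then:*

(a) *$H_z$ is a majorant and $A_{H_z}=A_H-z$.*

(b) *If $H$ is steep then $H_z$ is steep, and if $H$ is solid then $H_z$ is solid.*

Proof: We have $(H_z-q)(v)=(H-q)(v+z)$. This and (4.1) give (a), and show that $\inf(H_z-q)=\inf(H-q)$. The rest of (b) holds because $H_z$ differs from a translate of $H$ by a continuous affine function. □

It is a standard device to compare a convex function with $q$ along a segment (see, for instance, [**12**]). In the next proof we compare it instead with the smallest positive multiple of $q$ that it dominates.

**Lemma 6.** *Let $H$ be a steep majorant with $\inf H<0$. Then there exist $u\in Z$ and $t\in(0,1)$ such that*

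$$H(u)<tq(u)\qquad\text{and}\qquad tu\in A_H.$$

Proof: Let $\delta:=\inf(H-q)>0$ and $K:=\{u\in Z:H(u)<0\}$. The set $K$ is nonempty and lies in a ball of some radius $R>0$ about $0$. If $u\in K$ then

$$-\tfrac12R^2\leqslant q(u)\leqslant H(u)-\delta<-\delta,$$

from which $0<H(u)/q(u)\leqslant1-2\delta/R^2$. Therefore

$$s:=\sup_{u\in K}\frac{H(u)}{q(u)}\in(0,1).$$

On $K$ we have $H\geqslant sq$ by the definition of $s$, and off $K$ we have $H\geqslant sH\geqslant sq$. So

$$H\geqslant sq\quad\text{on }Z.\tag{6.1}$$

Choose $\rho\geqslant R$ such that $H(v)\geqslant2R\|v\|$ whenever $\|v\|>\rho$. Next, choose $t\in(0,s)$ so close to $s$ that $\lambda:=\sqrt{s-t}\in(0,1)$ satisfies

$$4\rho^2\lambda\leqslant t(1-t)\delta.\tag{6.2}$$

Since $t<s$, there exists $u\in K$ with $H(u)<tq(u)$. It remains to prove that

$$H(v)-[v,tu]+q(tu)\geqslant0\quad\text{for all }v\in\operatorname{dom}H.\tag{6.3}$$

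If $\|v\|>\rho$, then $[v,tu]-q(tu)\leqslant R\|v\|+\frac12R^2\leqslant H(v)$, as required. Suppose that $\|v\|\leqslant\rho$. From (6.1) at the point $u+\lambda(v-u)$ and the convexity of $H$,

$$s\big(q(u)+\lambda[u,v-u]+\lambda^2q(v-u)\big)\leqslant(1-\lambda)tq(u)+\lambda H(v).$$

Since $s=t+\lambda^2$ and $[u,u]=2q(u)$, division by $\lambda$ gives

$$H(v)\geqslant(\lambda+t-2s)q(u)+s[u,v]+s\lambda q(v-u).$$

Subtracting $t[u,v]-t^2q(u)$, we obtain

$$H(v)-[v,tu]+q(tu)\geqslant-t(1-t)q(u)+\lambda\big\{(1-2\lambda)q(u)+\lambda[u,v]+sq(v-u)\big\}.$$

The first term on the right is at least $t(1-t)\delta$. The expression in braces has absolute value at most $\frac12\rho^2+\rho^2+2\rho^2\leqslant4\rho^2$. So (6.3) follows from (6.2). □

The proof of Lemma 7 combines interior points, weak\* limits and normal directions at the boundary. These are the usual ingredients of maximality proofs when the domain has nonempty interior (compare Voisei [**13**]).

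**Lemma 7.** *Let $h$ be a solid majorant with $\inf h<0$. Then there exists $g\in A_h$ such that $q(g)<0$.*

Proof: Let $U$ and $M$ be as in (4.2) for $h$, and let $C:=\pi(\operatorname{dom}h)$, a convex set containing $U$. We first show that

$$\operatorname{int}C\subset\pi(A_h).\tag{7.1}$$

Given $x\in\operatorname{int}C$, define the convex function $p:E\to[-\infty,\infty]$ by

$$p(y):=\inf_{y^*\in E^*}\big(h(y,y^*)-\langle x,y^*\rangle\big).$$

Then $p<\infty$ exactly on $C$, and $p(x)\geqslant0$ because $h\geqslant q$. Being finite at an interior point of $C$, the function $p$ never takes the value $-\infty$. Furthermore, $p\leqslant M(1+\|x\|)$ on $U$. Hence $p$ has a subgradient $x^*$ at $x$, and $p(y)\geqslant\langle y-x,x^*\rangle$ for all $y\in E$. This says that $(x,x^*)\in A_h$, and (7.1) is proved.

Now suppose, for a contradiction, that $q\geqslant0$ on $A_h$. Choose $v_0$ with $h(v_0)<0$, and then $\theta\in(0,1)$ such that

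$$-\gamma:=(1-\theta)h(v_0)+\theta M<0.$$

Let $V:=(1-\theta)\pi v_0+\theta U$ and $N:=\|v_0\|+M$. The set $V$ is open and, by convexity,

$$\text{for each }y\in V,\text{ there exists }y^*\text{ with }\|y^*\|\leqslant N\text{ and }h(y,y^*)\leqslant-\gamma.\tag{7.2}$$

Fix a closed ball in $V$ with centre $x$ and radius $r>0$, and put

$$\tau:=\inf\{t>0:\ tx\in\operatorname{int}C\}\in[0,1).$$

For $\tau<t\leqslant1$ we have $tx\in\operatorname{int}C$, so (7.1) provides $x_t^*$ with $(tx,x_t^*)\in A_h$. Thus $\langle x,x_t^*\rangle\geqslant0$ and

$$\langle y-tx,x_t^*\rangle+t\langle x,y^*\rangle\leqslant h(y,y^*)\quad\text{for all }(y,y^*)\in Z.\tag{7.3}$$

Take $y=x+e$ with $\|e\|\leqslant r$, and take $y^*$ from (7.2). Then $\langle e,x_t^*\rangle-tN\|x\|\leqslant-\gamma$. The supremum over $e$ gives

$$r\|x_t^*\|+\gamma\leqslant tN\|x\|\qquad(\tau<t\leqslant1).$$

It follows that $\tau>0$ and that the $x_t^*$ are bounded. Let $b^*$ be a weak\* cluster point of $x_t^*$ as $t\downarrow\tau$. Then (7.3) holds with $\tau$ and $b^*$ in place of $t$ and $x_t^*$.

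Since $\tau>0$, we have $\tau x\notin\operatorname{int}C$. So there exists $n^*\in E^*$ such that $\langle y-\tau x,n^*\rangle\leqslant0$ for all $y\in C$, with strict inequality on $\operatorname{int}C$. In particular, $\langle x,n^*\rangle<0$. For every $\kappa\geqslant0$, the limiting form of (7.3) now shows that $(\tau x,b^*+\kappa n^*)\in A_h$. For large $\kappa$ the value of $q$ at this point is negative, which is the desired contradiction. □

**Theorem 8.** *Let $H$ be a majorant that is steep or solid, and let $G_0$ be a monotone subset of $A_H$, possibly empty. Then there exists a maximal monotone $T:E\to2^{E^*}$ such that*

$$G_0\subset G(T)\qquad\text{and}\qquad\varphi_T\leqslant H.$$

Proof: By Zorn's lemma, there is a set $G\supset G_0$ that is maximal among the monotone subsets of $A_H$. We shall prove that $G$ contains every $z\in Z$ that is monotonically related to it, so that $G$ is the graph of the required $T$.

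By Lemma 5, we may replace $H$ and $G$ by $H_z$ and $G-z$, and so suppose that $z=0$. Then

$$q\geqslant0\quad\text{on }G.\tag{8.1}$$

If $H\geqslant0$ then $0\in A_H$, and so $0\in G$ by the choice of $G$. We therefore assume that $\inf H<0$, and derive a contradiction.

Suppose first that $H$ is steep, and let $u$ and $t$ be as in Lemma 6. If $g\in G$ then $[u,g]\leqslant H(u)+q(g)$. Hence, using (8.1),

$$q(tu-g)=t^2q(u)-t[u,g]+q(g)\geqslant t\big(tq(u)-H(u)\big)+(1-t)q(g)>0.$$

So $tu\notin G$, and $G\cup\{tu\}$ is a monotone subset of $A_H$. This contradicts the choice of $G$.

Suppose next that $H$ is solid. Define

$$h(v):=\inf\Big\{a_0H(v_0)+\sum_{i=1}^ma_iq(v_i)\Big\},\tag{8.2}$$

where the infimum is over all $m\geqslant0$, $v_0\in\operatorname{dom}H$, $v_1,\dots,v_m\in G$ and $(a_0,\dots,a_m)\in\sigma_{m+1}$ such that $\sum_{i=0}^ma_iv_i=v$. Then $h$ is convex, $h\leqslant H$ on $Z$, and $h\leqslant q$ on $G$.

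We check that $h\geqslant q$. Write $c:=(H-q)(v_0)\geqslant0$. The identity in the proof of [**5**, Lemma 11(b)] reads

$$\sum_{i=0}^ma_iq(v_i)-q(v)=\sum_{0\leqslant i<j\leqslant m}a_ia_jq(v_i-v_j).$$

The terms on the right with $i\geqslant1$ are nonnegative, and $q(v_0-v_j)\geqslant-c$ by (4.1). Consequently,

$$a_0H(v_0)+\sum_{i=1}^ma_iq(v_i)-q(v)\geqslant a_0c-a_0(1-a_0)c\geqslant0.$$

Thus $h$ is a solid majorant with $\inf h<0$, and Lemma 7 gives $g\in A_h$ with $q(g)<0$. Since $h\leqslant H$, we have $g\in A_H$. Since $h=q$ on $G$, (4.1) shows that $g$ is monotonically related to $G$. Hence $g\in G$, contradicting (8.1). □

Formula (8.2) defines a majorant for any majorant $H$ and any monotone $G\subset A_H$, and by Zorn's lemma $h$ dominates a minimal majorant. If $E$ is reflexive, this minimal majorant is $\varphi_T$ for some maximal monotone $T$, by [**9**]. Since $\varphi_T\leqslant q$ on $G$, we have $G\subset G(T)$. So in reflexive spaces Theorem 8 holds for all majorants. Example 19(a) shows that this is not so on $c_0$. Nevertheless, an approximate form of the theorem of [**9**] is true in every Banach space.

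**Corollary 9.** *Let $h$ be a minimal majorant. Then there is a sequence of maximal monotone operators $T_n$ such that $\varphi_{T_n}\to h$ pointwise on $Z$.*

Proof: Since $h\geqslant-\frac12\|\cdot\|^2$, the majorant $H_n:=h+(1+\|\cdot\|^3)/n$ is steep. Theorem 8 gives a maximal monotone $T_n$ with $q\leqslant\varphi_{T_n}\leqslant H_n$. The upper limit of any subsequence of $(\varphi_{T_n})$ is a convex function between $q$ and $h$, and so equals $h$. This implies pointwise convergence. □

Inequalities of the form (10.1) are the usual growth and coercivity conditions on monotone graphs in elliptic problems (see [**8**] for the finite dimensional setting). They can be retained, with the same constants, in any Banach space.

**Corollary 10.** *Let $f:E\to[0,\infty)$ be convex and continuous with $f(0)=0$, let $f^*$ be its conjugate, and let $0<\lambda\leqslant1$ and $c\geqslant0$. Suppose that $S$ is monotone and*

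$$\langle y,y^*\rangle\geqslant\lambda\big(f(y)+f^*(y^*)\big)-c\tag{10.1}$$

*on $G(S)$. Then $S$ has an everywhere defined maximal monotone extension $T$ such that (10.1) holds on $G(T)$.*

Proof: Let $H(x,x^*):=\lambda f(x/\lambda)+\lambda f^*(x^*/\lambda)+c$. Then $H\geqslant0$, and so $H\geqslant\lambda H\geqslant q$ by Fenchel's inequality. Since $f^*(0)=0$, the function $H(\cdot,0)$ is finite and continuous, so $H$ is a solid majorant. By the biconjugate theorem, $A_H$ is exactly the set where (10.1) holds. Apply Theorem 8. As $\varphi_T(\cdot,0)$ is finite, Lemma 3 and Theorem 1(b) give $D(T)=E$. □

## Results on the domains of extensions

In this section, $S:E\to2^{E^*}$ is monotone and $D(S)\ne\emptyset$. We write $\chi_S^+:=\chi_S\vee0$, and $\Delta(S)$ for the union of the domains of all the monotone extensions of $S$. Thus $x\in\Delta(S)$ when some point $(x,x^*)$ is monotonically related to $G(S)$.

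**Lemma 11.** *Let $k$ be a majorant. Suppose that either*

(a) *$k$ is finite everywhere and steep, or*

(b) *there is a nonempty open set $V\subset\operatorname{dom}\chi_S$ such that $k$ is bounded above on the bounded subsets of $V\times E^*$.*

*Then $S$ has a maximal monotone extension $T$ such that $\varphi_S\leqslant\varphi_T\leqslant\varphi_S\vee k$.*

Proof: Let $H:=\varphi_S\vee k$. In case (a), $H$ is finite on $G(S)$, and so is a steep majorant. In case (b), $\chi_S$ is continuous on $V$, and hence bounded above on some open ball $U\subset V$. By Lemma 3, $H$ is then a solid majorant. In both cases $G(S)\subset A_H$, and Theorem 8 applies. □

**Theorem 12.** *Let $\varepsilon>0$. Then $S$ has a maximal monotone extension $T$ with the following properties.*

(a) *$\varphi_S\leqslant\varphi_T\leqslant\varphi_S\vee\big(\frac12\|\cdot\|^2+\varepsilon\big)$. In particular, $\operatorname{dom}\varphi_T=\operatorname{dom}\varphi_S$.*

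(b) *For all $w\in E$,*

$$\chi_S(w)\leqslant\chi_T(w)\leqslant\chi_S^+(w)\vee\big(\tfrac12\|w\|^2+\tfrac12\chi_S^+(w)^2+\varepsilon\big).\tag{12.1}$$

*In particular, $\operatorname{dom}\chi_T=\operatorname{dom}\chi_S$.*

(c) $\operatorname{int}D(T)=\operatorname{int}\Delta(S)=\operatorname{sur}(\operatorname{co}\Delta(S))=\operatorname{int}(\operatorname{dom}\chi_S)$.

(d) $\overline{\operatorname{co}D(T)}=\overline{\operatorname{co}\Delta(S)}=\overline{\operatorname{dom}\chi_S}$.

*If $\operatorname{int}(\operatorname{dom}\chi_S)\neq\emptyset$, the same is true with $\varepsilon=0$.*

Proof: (a) Apply Lemma 11 with $k:=\frac12\|\cdot\|^2+\varepsilon$, using case (a) if $\varepsilon>0$ and case (b) if $\varepsilon=0$.

(b) Only the second inequality needs proof, and we may assume that $M:=\chi_S^+(w)<\infty$. Let $w^*$ be as in Lemma 3. From (a),

$$\|w^*\|\vee\varphi_T(w,w^*)\leqslant M\vee\big(\tfrac12\|w\|^2+\tfrac12M^2+\varepsilon\big).$$

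Now apply Lemma 3 to $T$.

(c) Theorem 1(a), applied to each monotone extension of $S$, gives $\Delta(S)\subset\operatorname{dom}\chi_S$. So

$$D(T)\subset\Delta(S)\subset\operatorname{co}\Delta(S)\subset\operatorname{dom}\chi_S=\operatorname{dom}\chi_T.\tag{12.2}$$

Every set surrounds its interior points. Hence all four sets in (c) lie between $\operatorname{int}D(T)$ and $\operatorname{sur}(\operatorname{dom}\chi_T)$, which coincide by Theorem 1(b).

(d) By (12.2), it is enough to recall why $\operatorname{dom}\chi_T\subset\overline{\operatorname{co}D(T)}$ for maximal monotone $T$ (compare [**12**]). Let $\varphi_T(w,w^*)<\infty$, and suppose that $\langle\cdot,n^*\rangle\leqslant\beta$ on $D(T)$. For all $\kappa\geqslant0$,

$$\langle w,w^*\rangle+\kappa\langle w,n^*\rangle\leqslant\varphi_T(w,w^*+\kappa n^*)\leqslant\varphi_T(w,w^*)+\kappa\beta.$$

So $\langle w,n^*\rangle\leqslant\beta$. The inclusion follows from the separation theorem and Lemma 3. □

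When $S$ is itself maximal monotone, $\Delta(S)=D(S)$, and (c) reduces to the answer given in [**5**] to Phelps's question on surrounded points.

**Corollary 13.** (a) *For an open set $U\subset E$, the following are equivalent:*

1. *$S$ has a monotone extension whose domain contains $U$;*
2. *for each $x\in U$, $S$ has a monotone extension whose domain contains $x$;*
3. *$\chi_S$ is finite on $U$.*

(b) *$S$ has an everywhere defined monotone extension that is bounded on bounded sets if and only if $\chi_S$ is bounded above on bounded sets.*

Proof: Let $T$ be as in Theorem 12.

(a) The first condition trivially implies the second, and the second implies the third by (12.2). The third implies that $U\subset D(T)$, by Theorem 12(c).

(b) Suppose that $\chi_S$ is bounded above on bounded sets. Then $D(T)=E$. Given $r>0$, (12.1) provides $P\geqslant0$ such that $\chi_T(w)\leqslant P$ whenever $\|w\|\leqslant r+1$. If $(y,y^*)\in G(T)$, $\|y\|\leqslant r$ and $\|e\|\leqslant1$, the inequality $\chi_T(y+e)\leqslant P$ gives $\langle e,y^*\rangle\leqslant P(1+r)$. Thus $\|y^*\|\leqslant P(1+r)$.

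Conversely, if $(w,w^*)$ lies in the graph of a monotone extension of $S$, then $\varphi_S(w,w^*)\leqslant\langle w,w^*\rangle$. So $\chi_S(w)\leqslant(1\vee\|w\|)\|w^*\|$ by Lemma 3. □

**Theorem 14.** *Let $\emptyset\ne U\subset E$. Then $S$ has a maximal monotone extension $T$ with $\operatorname{int}D(T)=U$ if and only if $U$ is open and convex,*

$$U\subset\operatorname{dom}\chi_S\qquad\text{and}\qquad D(S)\subset\overline U.$$

Proof: The conditions are necessary by Theorem 1(b). Suppose that they hold. Let $f:=\frac12\|\cdot\|^2$ on $\overline U$ and $f:=\infty$ elsewhere, and put $k(x,x^*):=f(x)+f^*(x^*)$. Then $k$ is a majorant, and $k\leqslant\frac12\|\cdot\|^2$ on $U\times E^*$. Lemma 11(b) gives a maximal monotone extension $T$ with $\varphi_T\leqslant H:=\varphi_S\vee k$. By Lemma 3, $U\subset\operatorname{dom}\chi_T$, and so $U\subset\operatorname{int}D(T)$ by Theorem 1(b).

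For the reverse inclusion, fix $(w,w^*)\in\operatorname{dom}H$ and $(y,y^*)\in G(T)$. Suppose that $\langle\cdot,n^*\rangle\leqslant\beta$ on $\overline U$, and let $\kappa\geqslant0$. Both $D(S)$ and $\operatorname{dom}f$ lie in $\overline U$, so replacing $w^*$ by $w^*+\kappa n^*$ adds at most $\kappa\beta$ to each of $\varphi_S(w,w^*)$ and $k(w,w^*)$. Hence

$$\langle w-y,y^*\rangle+\langle y,w^*\rangle+\kappa\langle y,n^*\rangle\leqslant H(w,w^*+\kappa n^*)\leqslant H(w,w^*)+\kappa\beta.$$

Letting $\kappa\to\infty$, we find that $\langle y,n^*\rangle\leqslant\beta$. Thus $D(T)\subset\overline U$, and $\operatorname{int}D(T)\subset\operatorname{int}\overline U=U$. □

**Theorem 15.** *Suppose that $\operatorname{dom}\chi_S$ has an interior point of norm less than $1$. Then $S$ has a maximal monotone extension $T$ such that*

$$\|w\|\leqslant1\quad\Longrightarrow\quad\chi_T^+(w)=\chi_S^+(w).$$

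Proof: Let $k(w,w^*):=\|w^*\|$ if $\|w\|\leqslant1$, and $k(w,w^*):=\infty$ otherwise. This is a majorant, and Lemma 11(b) gives a maximal monotone extension $T$ with $\varphi_T\leqslant\varphi_S\vee k$. Certainly $\chi_T^+\geqslant\chi_S^+$. Suppose that $\|w\|\leqslant1$ and $M:=\chi_S^+(w)<\infty$, and let $w^*$ be as in Lemma 3. Then $\varphi_T(w,w^*)\leqslant M$, and so $\chi_T(w)\leqslant M$. □

## Examples

**Example 16:** *Corollary 13(a) fails for a closed half-plane.* Let $E=\mathbb R^2$, and let $G(S)$ consist of the points

$$\Big(\big(\eta(1+1/n),\,-1/n^2\big),\ (2\eta,\,3n)\Big)\qquad(n\geqslant1,\ \eta=\pm1).$$

Then $S$ is a restriction of the monotone map $(x_1,x_2)\mapsto(2\operatorname{sgn}x_1,\,3/\sqrt{-x_2})$, defined for $x_2<0$. A point $((\xi,0),(s,t))$ is monotonically related to $G(S)$ if and only if

$$\big(\eta(1+1/n)-\xi\big)(2\eta-s)-\frac3n+\frac t{n^2}\geqslant0\quad\text{for all }n\text{ and }\eta.\tag{16.1}$$

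If $\xi\ne\pm1$, take $s=2\xi$. The first term then tends to $2(\eta-\xi)^2>0$, so (16.1) holds when $t$ is large. If $\xi=\pm1$, take $(s,t)=(-\xi,0)$. The left side is then $0$ for $\eta=\xi$, and $2-2/n$ for $\eta=-\xi$. So $\Delta(S)$ contains the closed lower half-plane.

However, when $\xi=\eta=\pm1$, (16.1) reads $-1-\xi s+t/n\geqslant0$, which forces $\xi s\leqslant-1$. So $s\leqslant-1$ at $(1,0)$ and $s\geqslant1$ at $(-1,0)$, and no monotone extension is defined at both points. In particular, the monotone extensions of $S$ have no largest domain, although by Theorem 12 their domains have a largest interior.

**Example 17:** (a) *Apart from $\varepsilon$, the upper bound in (12.1) is sharp.* Let $E=L^2[0,1]$ and $Sy:=\{y'\}$ for $y\in C_c^\infty(0,1)$. Since $\langle y,y'\rangle=0$, this linear operator is monotone. Let $w$ be any nonzero multiple of the exponential function, so that $w'=w$. Integration by parts gives

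$$\chi_S(w)=\sup_{y\in D(S)}\frac{-\langle w,y\rangle}{1+\|y\|}=\|w\|\qquad\text{and}\qquad\varphi_S(w,w^*)=\sup_{y\in D(S)}\langle y,w^*-w\rangle.$$

So $\varphi_S(w,w^*)=\infty$ unless $w^*=w$. Every maximal monotone extension $T$ has $\varphi_T\geqslant\varphi_S\vee q$, and hence, by Lemma 3,

$$\chi_T(w)\geqslant\|w\|\vee\|w\|^2.$$

This is the right side of (12.1) with $\varepsilon=0$.

(b) *The radius $1$ in Theorem 15 is sharp.* Let $E=\mathbb R$ and $G(S):=(-\infty,-1]\times\{1\}$. Then $\chi_S(w)=1\vee\frac12(w+1)$, and $\varphi_S(w,w^*)=\infty$ unless $w^*\geqslant1$. As in (a), every maximal monotone extension $T$ satisfies $\chi_T(w)\geqslant w>\chi_S(w)$ for all $w>1$.

Write $\chi_S^{(m)}$ for the function obtained by fixing $m$ in the definition of $\chi_S$, so that $\chi_S^{(1)}$ is the function $\psi_S$ discussed in [**5**]. It is observed there that $\psi_S$ suffices for proving the convexity results on maximal monotone operators in reflexive spaces. For the extension problem, no fixed $m$ suffices even in $\ell^2$.

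**Example 18:** *On every infinite dimensional $E$, there is a monotone $S$ such that each $\chi_S^{(m)}$ is finite everywhere, but $\Delta(S)$ lies in a closed half-space.* Fix $e^*\in E^*\setminus\{0\}$. Let $(e_j)_{j\geqslant1}$ be a normalised basic sequence in $\ker e^*$, with coefficient functionals of norm at most $K$. Put

$$G(S):=\big\{\big(\lambda(e_j-e_{j+1}),\,\lambda e^*\big):\ \lambda\geqslant0,\ j\geqslant1\big\}.$$

The range of $S$ annihilates its domain, so $S$ is monotone. The quotients defining $\chi_S^{(m)}(w)$ are

$$\frac{\langle w,e^*\rangle\sum_jb_j}{1+\|y\|},\qquad y=\sum_jb_j(e_j-e_{j+1}),$$

where $b_j\geqslant0$ and at most $m$ of the $b_j$ are nonzero. With $b_0:=0$, we have $|b_j-b_{j-1}|\leqslant K\|y\|$. Each nonzero $b_j$ lies at most $m$ places after a zero term, so $b_j\leqslant mK\|y\|$. It follows that

$$\chi_S^{(m)}(w)\leqslant m^2K|\langle w,e^*\rangle|.$$

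On the other hand, $b_1=\dots=b_m=1$ gives $\|y\|\leqslant2$ and $\sum_jb_j=m$. Hence $\chi_S(w)=\infty$ whenever $\langle w,e^*\rangle>0$, and by (12.2) no such $w$ lies in $\Delta(S)$.

**Example 19:** Here we use the triangular blocks of Yang [**14**], with the weights of [**3**]. The use of unattainable block sums in (a) is also taken from those papers. Let $F:=c_0(\mathbb N\times\mathbb N)$, and let $e_{i,j}^*$ be the unit vectors of $F^*=\ell^1(\mathbb N\times\mathbb N)$. For $p\in F^*$, put

$$\mu_i(p):=\sum_jp_{i,j}\qquad\text{and}\qquad(Lp)_{i,j}:=-4^{-i}\Big(p_{i,j}+2\sum_{l>j}p_{i,l}\Big).$$

Then $Lp\in F$, and expanding the sums gives

$$\langle Lp,p'\rangle+\langle Lp',p\rangle=-2\sum_i4^{-i}\mu_i(p)\mu_i(p')\qquad(p,p'\in F^*).\tag{19.1}$$

(a) *The condition $\inf(H-q)>0$ alone is not enough in Theorem 8.* Let $E=F$. Define

$$H(Lp,p):=1+\sum_i4^{-i}\big(1-2\mu_i(p)\big)\qquad(p\in F^*),$$

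and $H:=\infty$ at all other points. Then $H$ is convex and, by (19.1),

$$(H-q)(Lp,p)=1+\sum_i4^{-i}\big(1-\mu_i(p)\big)^2\geqslant1.$$

Suppose that $(y,y^*)\in A_H$. The linear functional $p\mapsto\langle Lp,y^*\rangle+\langle y,p\rangle+2\sum_i4^{-i}\mu_i(p)$ is then bounded above, and so vanishes. Taking $p=e_{i,j}^*$ and using (19.1), we obtain

$$(y-Ly^*)_{i,j}=2\cdot4^{-i}\big(\mu_i(y^*)-1\big).$$

Letting $j\to\infty$ gives $\mu_i(y^*)=1$ for every $i$, which is impossible since $y^*$ is summable. So $A_H=\emptyset$.

(b) *Corollary 13(a) has no analogue for ranges in general.* (In reflexive spaces it has one, obtained by applying it to $S^{-1}$.) Let $E=\mathbb R\times F$ with the maximum norm, which is again $c_0$, and let

$$G(S):=\big\{\big((0,Lp),(0,p)\big):\ p\in F^*,\ \mu_i(p)=0\text{ for all }i\big\}.$$

This is a subspace of $Z$ on which $q=0$. So $v=((\xi,x),(\tau,x^*))$ is monotonically related to $G(S)$ if and only if $q(v)\geqslant0$ and $[v,\cdot]$ vanishes on $G(S)$. By (19.1), the latter condition says that $\langle x-Lx^*,p\rangle=0$ for all $p$ as above. Taking $p=e^*_{i,j}-e^*_{i,l}$ and letting $l\to\infty$, we see that the two conditions amount to

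$$x=Lx^*\qquad\text{and}\qquad\xi\tau\geqslant\sum_i4^{-i}\mu_i(x^*)^2.$$

Thus each point of the dense open set $\{(\tau,x^*):\tau\ne0\}$ lies in the range of some monotone extension of $S$.

Now suppose that $(\tau,x^*)$ and $(\tau,y^*)$ lie in the range of the same monotone extension. Then $\langle L(x^*-y^*),x^*-y^*\rangle\geqslant0$, and (19.1) gives $\mu_i(x^*)=\mu_i(y^*)$ for all $i$. Hence the range of every monotone extension of $S$ has empty interior.
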